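# Strong approximation of dynamic equilibria in single-commodity point-queue networks with constant inflow is Ackermann-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine the cost of getting close to a dynamic user equilibrium in a point-queue network with one origin, one destination, constant inflow and positive integer data. Computing the equilibrium arrival time for a given departure time, to within an additive error of 1, is Ackermann-complete under primitive recursive reductions. The upper bound comes from a time-stepping algorithm with an explicit rate of convergence, which needs no monotonicity of the delay operator. The lower bound holds for acyclic networks. It persists when users also choose their departure times under a piecewise linear schedule penalty. In that model, no algorithm can reach $L^2$-distance 1 from the solution set of the variational inequality in primitive recursive time on all instances.

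**Keywords** Variational inequalities · Dynamic user equilibrium · Strong convergence · Nash flows over time · Skorokhod problem · Ackermann function

**Mathematics Subject Classification** 65K15 · 90B20 · 68Q17 · 90C33

## 1 Introduction

Given a closed convex subset $\Lambda$ of a Banach space and a map $\Psi$ from $\Lambda$ to the dual space, the variational inequality problem asks for $h^*\in\Lambda$ with

$$\langle \Psi(h^*),h-h^*\rangle\ge 0\qquad\forall h\in\Lambda. \tag{1.1}$$

A principal infinite-dimensional example is dynamic user equilibrium (DUE). There $\Lambda$ is a set of path departure rates in $L^2$, and $\Psi$ is the effective delay operator of a traffic network [7].

Okeke, Bello and Oyewole [13] combined Tseng's method [19] with Bregman distances and an anchoring step. They obtained strong convergence for pseudomonotone, Lipschitz, weakly sequentially continuous operators, and proposed their method for DUE on the condition that $\Psi$ is pseudomonotone. Thong et al. [18] also give strongly convergent methods for DUE under generalized monotonicity, and observe that monotonicity estimates are hardly available for realistic networks. Sakai et al. [16] instead use linear programming, under conditions on the schedule cost. This leaves a basic question: *what does strong convergence cost for the delay operators that networks actually have?*

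We study this question in Vickrey's point-queue model [20], where most is known for one origin-destination pair and constant inflow. The derivatives of an equilibrium are then thin flows [3, 10]. These can be computed in polynomial time, as shown for series-parallel networks in [9] and recently in general in [5]. Cominetti, Correa and Olver [4] constructed equilibria with exponentially many linear phases. Olver, Sering and Vargas Koch proved that arrival times are unique and depend continuously on the data [14], and that approximate equilibria converge to exact ones [15]. These continuity and convergence statements are qualitative.

We prove three results, all for point-queue networks with one origin-destination pair.

1. For constant inflow and positive integer data, a simple algorithm approximates the equilibrium arrival times at an explicit rate, given by level $2m+3$ of the Ackermann hierarchy, where $m$ is the number of arcs (Theorem 3.6).
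2. In the same setting, approximating one arrival time within 1 is Ackermann-complete, and hardness holds for acyclic networks (Theorem 3.12). Thus no tower of exponentials, and no primitive recursive function, bounds the running time of any algorithm.
3. With departure time choice and a piecewise linear schedule penalty, it is Ackermann-hard to approximate the equilibrium cost, or to approximate a solution of (1.1) in norm (Theorem 4.1). We claim no upper bound for this second model.

For comparison, a point near an exact Nash equilibrium of a finite game can be found in polynomial space [6].

Our upper bound follows the strategy of [14, 15], which compares a trajectory locally with a ray by means of a potential of the kind introduced in [4]. We make this quantitative through a Kullback–Leibler identity and an induction on the number of arcs.

For the lower bound we embed a class of Skorokhod problems exactly in networks, and use nested accumulations of switching times to amplify a signal of inverse-Ackermannian size. Several ingredients have precedents. Spiralling and unstable Skorokhod problems go back to Bernard and El Kharroubi [2] and Mandelbaum [11]. Gamarnik and Katz [8] simulated counter machines by Skorokhod problems with general matrices. Asarin and Maler [1] used nested accumulations to compute with general piecewise constant vector fields.

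## 2 Preliminaries

A *network* is a directed graph $(V,E)$ with a source $s$, a sink $t$, capacities $\nu_e>0$ and transit times $\tau_e>0$. Every node is reachable from $s$ and can reach $t$. Flow entering an arc $e$ waits in a first-in first-out queue that discharges at rate $\nu_e$, and then travels for time $\tau_e$. The network is initially empty, and users leave $s$ at rate $u>0$ during $[0,\Theta]$. In a *dynamic equilibrium* almost every user takes a quickest path.

The *label* $\ell_v(\theta)$ is the earliest arrival time at $v$ for departure time $\theta$. For $\ell\in\mathbb R^V$ and $e=vw$ put

$$q_e(\ell)=\ell_w-\ell_v-\tau_e .$$

**Definition 2.1** A pair $(E',E^*)$ with $E^*\subseteq E'\subseteq E$ is a *valid configuration* if $E'$ is acyclic, every node is reachable from $s$ in $E'$, and every arc of $E^*$ lies on an $s$–$t$ path in $E'$. A *thin flow* for it consists of a static $s$–$t$ flow $f$ of value $u$ supported on $E'$ and a *direction* $d\in\mathbb R^V$ such that

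$$d_s=1,\qquad d_w=\min_{e=vw\in E'}\rho_e\quad(w\ne s),\qquad d_w=\rho_e\quad\text{if } e=vw,\ f_e>0.$$

Here $\rho_e=f_e/\nu_e$ on $E^*$, and $\rho_e=\max\{d_v,f_e/\nu_e\}$ on $E'\setminus E^*$.

**Lemma 2.2** ([3, 10]; see [14, Sect. 2]) *Every valid configuration has a thin flow, and its direction is unique. Dynamic equilibria exist. Their labels are exactly the Lipschitz maps $\ell:[0,\Theta]\to\mathbb R^V$ such that $\ell(0)$ is the vector of free-flow distances from $s$, the configuration*

$$\big(\{e:q_e(\ell(\theta))\ge0\},\ \{e:q_e(\ell(\theta))>0\}\big)$$

*is valid for every $\theta$, and $\ell'(\theta)$ is its direction for almost every $\theta$.*

Such a map is called an *equilibrium trajectory*. It is unique by [14]; this also follows from Theorem 3.6 below for rational data.

**Lemma 2.3** *Suppose that the data are positive integers. Every thin flow of a valid configuration satisfies $0<d_v\le u$. For $e=vw$, the number $\sigma_e=f_e/(\nu_ed_w)$ lies in $[0,1]$. It equals $1$ on $E^*$ and $0$ outside $E'$. On $E'\setminus E^*$ it equals $1$ if $d_w>d_v$ and $0$ if $d_w<d_v$. A rational thin flow of polynomial bit length exists and can be found in exponential time.*

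*Proof* A node entered by flow has $d_w>0$; in particular $d_t>0$. If $vw\in E'$ and $d_w>0$, then $d_v>0$ or $f_{vw}>0$, and the latter also gives $d_v>0$. Hence $d$ is positive at all nodes that reach $t$ in $E'$, including the heads of arcs in $E^*$. Positivity at the other nodes, and the bound $d\le u$, follow along a topological order. The statements on $\sigma$ are now immediate from Definition 2.1. Finally, the thin flows form a union of exponentially many rational polyhedra, each with a description of polynomial length. □

**Definition 2.4** Write $g^{(j)}$ for the $j$-th iterate of $g$. The Ackermann functions are

$$A_0(j)=j+1,\qquad A_{k+1}(j)=A_k^{(j+1)}(1),\qquad \operatorname{Ack}(k)=A_k(k).$$

The class ACKERMANN consists of the languages decidable in time $\operatorname{Ack}(g(n))$ for some primitive recursive $g$. Hardness refers to primitive recursive reductions. The class contains languages that are not primitive recursive [17].

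Let $|\cdot|$ be the Euclidean norm. For a matrix, let $\|\cdot\|$ be the largest absolute row or column sum. This norm is submultiplicative and dominates the spectral norm. Put

$$R=\frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix},\qquad S=\tfrac23I+\Pi,\qquad\text{where }\Pi(x_1,x_2,x_3)=(x_3,x_1,x_2).$$

**Definition 2.5** A rational matrix $M$ is *admissible* if $\|M-M_0\|\le0.002$ for some block diagonal matrix $M_0$ whose blocks are $(1)$, $R$ or $S$. Given a Lipschitz input $U$ with $U(0)\ge0$, a solution of the *Skorokhod problem* is a Lipschitz pair $(x,z)$ with

$$z(\varphi)=U(\varphi)+Mx(\varphi)\ge0,\qquad x(0)=0, \tag{2.1}$$

such that each $x_i$ is nondecreasing and is constant on intervals where $z_i>0$. We call $x$ the *regulator* and $z$ the *state*.

**Lemma 2.6** *Let $M$ be admissible. Then (2.1) has a solution. Every solution satisfies $x'\cdot z'=0$ and $|x'|\le7|U'|$ almost everywhere, and $x'=0$ almost everywhere on $\{U'\ge0\}$.*

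*Proof* We have $y\cdot M_0y\ge|y|^2/6$, so $y\cdot My\ge|y|^2/7$. Since $z_i'=0$ almost everywhere on $\{z_i=0\}$, we get $x'\cdot z'=0$. Hence $|x'|^2/7\le-x'\cdot U'$, which gives the estimates.

For existence, take a time grid and solve successively

$$z^{j+1}=z^j+\Delta U+M\Delta x\ge0,\qquad\Delta x\ge0,\qquad\Delta x\cdot z^{j+1}=0.$$

These linear complementarity problems are solvable because $M$ is positive definite, and $z^j\geq 0$ gives $|\Delta x|\le7|\Delta U|$. As the mesh tends to zero, a subsequence of the interpolants converges uniformly, and its limit is a solution. □

In dimension one the solution is unique and is given by $Mx(\varphi)=\max_{\psi\le\varphi}(-U(\psi))_+$.

## 3 Main result

We first give the algorithm and its rate. We then program Skorokhod problems, realize them by networks, and deduce the main theorem.

**Assumption 3.1** The numbers $\nu_e,\tau_e,u,\Theta$ are positive integers. The instance has bit length $n$, and $m=|E|$.

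### 3.1 The algorithm and its rate of convergence

**Algorithm 3.2**

**Initialization:** *Choose $\delta$ with $1/\delta$ a positive integer. Let $\tilde\ell(0)$ be the vector of free-flow distances, and set $\theta=0$.*

**Step 1:** *Put $E'=\{e:q_e(\tilde\ell(\theta))\ge-\delta/2\}$ and $E^*=\{e:q_e(\tilde\ell(\theta))>\delta/2\}$.*

**Step 2:** *Compute the direction $d$ of $(E',E^*)$.*

**Step 3:** *Extend $\tilde\ell$ with slope $d$ for time $\delta/(2u)$, and advance $\theta$ accordingly. If $\theta<\Theta$, return to Step 1.*

Call a Lipschitz map $\tilde\ell$ a *$\delta$-trajectory* if, at almost every time, $\tilde\ell'$ is the direction of a valid configuration satisfying

$$\{q_e>\delta\}\subseteq E^*\subseteq\{q_e>0\},\qquad\{q_e\ge0\}\subseteq E'\subseteq\{q_e\ge-\delta\}, \tag{3.1}$$

where $q_e=q_e(\tilde\ell(\theta))$. This property is preserved when $\delta$ increases. An equilibrium trajectory is a $0$-trajectory.

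**Lemma 3.3** *Algorithm 3.2 is well defined and produces a $\delta$-trajectory.*

*Proof* Each $q_e$ changes by less than $\delta/2$ during a step, which gives (3.1). It remains to check validity. Labels increase strictly along $E'$ because $\tau_e\ge1$, so $E'$ is acyclic. The first configuration is valid, with $E^*=\emptyset$.

An arc $vw\in E'$ stays in $E'$ if it belongs to $E^*$ or has $d_w\ge d_v$. This covers every flow-carrying arc, and also an arc attaining the minimum that defines $d_w$, for each $w\neq s$. Hence all nodes remain reachable. An arc of the new $E^*$ was in $E^*$, or was in $E'$ with $d_w>d_v$. By Lemma 2.3 it lies on a flow-carrying $s$–$t$ path, and this path stays in $E'$. □

**Lemma 3.4** *Let $(f,d,\sigma)$ and $(f^*,\lambda,\sigma^*)$ be thin flows of valid configurations, the second configuration being $(E_0\cup T,E_0)$ with $T\cap E_0=\emptyset$. Suppose that $\sigma=\sigma^*$ outside $T$. Then*

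$$D:=\sum_{e=vw\in T}\nu_e(\sigma^*_e-\sigma_e)(d_w-d_v)\ge0.$$

*If $D=0$, then $d_w=\lambda_w$ at every node entered by $f$, and $\sigma_e=1$ for every $e=vw\in T$ with $\lambda_w>\lambda_v$.*

*Proof* Put $r_v=d_v/\lambda_v$ and $\mathrm{KL}(a,b)=a\log(a/b)-a+b$. Flow conservation and $r_s=1$ give

$$\sum_ef_e\log(r_w/r_v)=u\log r_t,\qquad\sum_ef_e^*(r_w-r_v)=u(r_t-1).$$

Since $f_e=\nu_e\sigma_e\lambda_wr_w$ and $f_e^*=\nu_e\sigma_e^*\lambda_w$, it follows that

$$u\,\mathrm{KL}(1,r_t)+\sum_e\nu_e\sigma_e\lambda_w\mathrm{KL}(r_w,r_v)=\sum_{e\in T}\nu_e(\sigma_e^*-\sigma_e)\lambda_w(r_w-r_v).$$

Now $\lambda_w(r_w-r_v)=d_w-d_v-(\lambda_w-\lambda_v)r_v$. Therefore

$$D=u\,\mathrm{KL}(1,r_t)+\sum_e\nu_e\sigma_e\lambda_w\mathrm{KL}(r_w,r_v)+\sum_{e\in T}\nu_e(\sigma_e^*-\sigma_e)(\lambda_w-\lambda_v)r_v .$$

Every term is nonnegative by Lemma 2.3. If all vanish, then $r$ is constant along flow-carrying paths from $s$, and $\sigma_e=\sigma_e^*$ whenever $\lambda_w\neq\lambda_v$. □

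For an equilibrium trajectory $\ell$ and another trajectory $\tilde\ell$ put

$$\operatorname{err}(\theta)=\|\ell(\theta)-\tilde\ell(\theta)\|_\infty+\int_0^\theta|\ell_t'-\tilde\ell_t'| .$$

**Lemma 3.5** *There is an integer $C=2^{\mathrm{poly}(n)}\geq 4$ with the following property. Let $\tilde\ell$ be an $\eta$-trajectory with $0<\eta<1$, and let $T\subseteq E$. Suppose that $\operatorname{err}(\theta_0)\le\eta$, that $|q_e(\ell(\theta_0))|\le\eta$ for $e\in T$, and that $|q_e(\ell)|\ge C\eta$ on $[\theta_0,\theta_1]$ for $e\notin T$. Then $\operatorname{err}\le C\eta$ on $[\theta_0,\theta_1]$.*

*Proof* Let $E_0=\{e\notin T:q_e(\ell(\theta_0))>0\}$. The configuration $(E_0\cup T,E_0)$ arises from that of $\ell(\theta_0)$ by enlarging $E'$ and shrinking $E^*$. It is acyclic since $\eta<1$, so it is valid. Fix a thin flow $(f^*,\lambda,\sigma^*)$ for it of polynomial bit length.

Let $y$ be either $\ell$ or $\tilde\ell$, and put $\xi(\theta)=y(\theta)-\ell(\theta_0)-(\theta-\theta_0)\lambda$. We work on an interval starting at $\theta_0$ on which $|q_e(y)|>\eta$ for all $e\notin T$. There the thin flows of $y$ satisfy $\sigma=\sigma^*$ outside $T$. Define

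$$\Phi=\sum_{e\in T}\nu_e\big(q_e(y)_+-\sigma_e^*q_e(y)\big).$$

Then $\Phi\ge0$ and $\Phi(\theta_0)\le3\eta\sum_e\nu_e$. Almost everywhere we have $((q_e)_+)'\le\sigma_eq_e'$. Indeed, by (3.1) equality holds on $E^*$ and outside $E'$, while $\sigma_eq_e'=(q_e')_+$ on $E'\setminus E^*$. Hence $\Phi'\le-D$.

Since $\sigma_e\in\{0,1\}$ whenever $d_w\ne d_v$, the number $D$ is rational of polynomial bit length. So $D=0$ or $D\ge2^{-\mathrm{poly}(n)}$. It follows that $D=0$ outside a set $\mathcal B$ of measure $|\mathcal B|\le2^{\mathrm{poly}(n)}\eta$. By Lemma 3.4, $\int|\xi_t'|\le u|\mathcal B|$.

Fix $w\ne s$. At almost every time outside $\mathcal B$, either flow enters $w$, and then $\xi_w'=0$, or $\sigma_e=0$ for all arcs entering $w$. In the second case none of these arcs belongs to $E^*$ or to $E_0$, so (3.1) gives

$$\Big|y_w-\min_{e=vw\in T}(y_v+\tau_e)\Big|\le\eta .$$

Moreover $\lambda_w=\min_{vw\in T}\lambda_v$ in this case: Lemma 3.4 gives one inequality and Definition 2.1 the other. Thus $|\xi_w|\le2\eta+\max_{vw\in T}|\xi_v|$ at such times. Combining the two cases, with an empty maximum read as zero,

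$$\sup|\xi_w|\le2\eta+u|\mathcal B|+\max_{vw\in T}\sup|\xi_v| .$$

As $T$ is acyclic and $|\xi_s|\le\eta$, both $\sup\|\xi\|_\infty$ and $\int|\xi_t'|$ are at most $C_0\eta$ for an integer $C_0=2^{\mathrm{poly}(n)}$.

Take $C=4C_0+4$. As long as these bounds hold for both trajectories, $|q_e(\tilde\ell)|\ge4\eta$ for $e\notin T$. By continuity they therefore hold up to $\theta_1$, and $\operatorname{err}\le(4C_0+1)\eta$. □

**Theorem 3.6** *There is a polynomial $g$ such that the following holds under Assumption 3.1. If $N\ge2^{g(n)}$ is an integer and $\delta\le1/A_{2m+3}(N)$, then every $\delta$-trajectory with $\tilde\ell(0)=\ell(0)$ satisfies $\operatorname{err}\le1/N$ on $[0,\Theta]$. In particular, as $\delta\to0$ the labels generated by Algorithm 3.2 converge uniformly to $\ell$, and $\tilde\ell_t'\to\ell_t'$ strongly in $L^p$ for $1\le p<\infty$.*

*Proof* Put $C'=2Cu\Theta$ and

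$$G_0(N)=CN,\qquad G_{j+1}(N)=G_j^{(C'N)}(2CN).$$

We prove the following claim for all positive integers $N$, by induction on $j$.

*Suppose that on an interval $I=[\theta_0,\theta_1]$ all arcs outside a set $T$ with $|T|\le j$ satisfy $|q_e(\ell)|\ge1/N$. If $\delta$ and $\operatorname{err}(\theta_0)$ are at most $1/G_j(N)$, then $\operatorname{err}\le1/N$ on $I$.*

Let $\eta=1/(CN)$. For $j=0$ the claim is Lemma 3.5. Suppose it holds for $j$, and let $|T|\le j+1$. Let $\theta^*$ be the first time in $I$ at which $|q_e(\ell)|\le\eta$ for all $e\in T$, or $\theta_1$ if there is no such time.

If $\theta^*>\theta_0$, divide $[\theta_0,\theta^*]$ into $C'N$ equal pieces. Each has length at most $\eta/(2u)$. At its left endpoint some arc of $T$ has $|q_e|>\eta$, and this arc has $|q_e|\ge1/(2CN)$ on the whole piece. So the claim for $j$ applies to the $i$-th piece with $G_j^{(C'N-i)}(2CN)$ in place of $N$. Applying it to the pieces in turn gives $\operatorname{err}\le\eta/2$ on $[\theta_0,\theta^*]$. Lemma 3.5 covers the rest of $I$, and the claim follows.

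Take $j=m$ and $T=E$. It remains to show that $G_j(N)\le A_{2j+3}(N)$ for $N\ge C'$. We have $G_0(N)\le N^2\le A_3(N)$. If $G_j\le A_i$ on $[C',\infty)$ with $i\geq3$, then

$$G_{j+1}(N)\le A_i^{(N^2)}(N^2)\le A_{i+1}(2N^2)\le A_{i+1}\big(A_{i+2}(N-1)\big)=A_{i+2}(N).$$

Convergence in $L^p$ follows from convergence in $L^1$ because the derivatives are bounded by $u$. □

### 3.2 Computing with Skorokhod problems

We build a Skorokhod problem on $[0,4]$ by adding blocks of coordinates one after another. Each block has its own admissible matrix. Its input is a vector of *signals*, meaning rational linear combinations of $1$, $\varphi$ and regulators of earlier blocks. The whole system then has an affine input $b+c\varphi$ and a block lower triangular matrix. The statements below apply to every solution of this system.

An *$r$-phase clock* consists of nondecreasing signals $P_1,\dots,P_r$, vanishing at $0$, and a family of non-overlapping intervals called *ticks*, well ordered in time. Each tick has an *amplitude* $a>0$ and splits into $r$ consecutive phases. In phase $i$ the signal $P_i$ increases by $a$ and the others are constant. Outside the ticks, $P'=0$ almost everywhere.

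By Lemma 2.6, a block driven by a clock does not move between ticks. Its state is continuous, so we may argue by transfinite induction over the ticks.

A *run of order $0$* is a tick. A *run of order $k+1$ and amplitude $a$* is a sequence of runs of order $k$ with amplitudes $a,a/8,a/8^2,\dots$. The amplitudes of the ticks in a run of order $k$ and amplitude $a$ add up to $(8/7)^ka\le2^ka$.

**Lemma 3.7** *Using $O(k+r)$ blocks with matrices $(1)$ and $S$, one obtains an $r$-phase clock whose ticks form one run of order $k$ and amplitude $1$. The run can be placed in $[0,2]$ or in $[2,4]$.*

*Proof* The scalar block with input $j-\varphi$ has regulator $(\varphi-j)_+$. Differences of these functions give a two-phase clock with the single tick $[0,2]$, or $[2,4]$, of amplitude 1.

Given a two-phase clock, add the block

$$z=P_1\,(0,0,1)-2P_2\,(1,1,1)+Sx .$$

Suppose that a tick of amplitude $a$ starts with $z=0$. Its first phase leads to $z=(0,0,a)$ without moving $x$. In the second phase let $\psi$ be the increment of $2P_2$. While $z_3>0$, the regulator $x_3$ is constant. Solving for the first coordinate and then the second, we find that $x_1$ increases by $3\psi/2$, that $x_2$ is constant, and that $z=(0,\psi/2,a-\psi)$. At $\psi=a$ the state is $(0,a/2,0)$.

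By cyclic symmetry, $x_3$ next increases by $3a/4$, and then $x_2$ increases by $3a/8$. The state is now $(0,0,a/8)$, and the revolution repeats. The increments of $\psi$ add up to $a+a/2+\dots=2a$, so the tick ends with $z=0$. Hence $(\frac23x_1,\frac43x_3)$ is a two-phase clock whose ticks are the revolutions. Each old tick has been replaced by a run of order 1 with the same amplitude. Doing this $k$ times gives a run of order $k$.

To pass from two phases to $r$, add scalar blocks with inputs $(j/r)P_1-P_2$ and regulators $x_j$, for $0<j<r$. Put $x_0=P_2$ and $x_r=0$. In each tick $x_j$ starts to follow $P_2$ once $P_2$ has risen by $ja/r$, and its block ends the tick in state $0$. So the signals $r(x_{j-1}-x_j)$, $1\le j\le r$, form an $r$-phase clock with the same ticks and amplitudes. □

Let $B$ be admissible and $a>0$. A *program* is a finite list of instructions acting on a vector $w$. Each instruction replaces $w$ by $w+B\zeta$, for a *push* $\zeta$ defined as follows.

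- $\mathrm{ZERO}(I)$: the push is supported on $I$ and makes $w_I=0$.
- $\mathrm{PUSH}(i,\kappa)$, for rational $\kappa\in[0,1]$: the push is supported on $I=\{i\}$, and $\zeta_i=\max\{-w_i/B_{ii},-\kappa a\}$.

**Lemma 3.8** *For a program of length $j$ and a $(3j+2)$-phase clock there is a vector of signals with the following property. Consider a block with matrix $B$ whose input, during a tick of amplitude $a$, is this vector plus a constant. Let $w^0$ be its state at the start of the tick. Suppose that the program takes $w^0$ to $w^1\ge0$ and that its pushes satisfy $\sum|\zeta|\le c_0a$. Then the state at the end of the tick is $w^1$. Here $1/c_0$ is a fixed polynomial in the dimension of $B$.*

*Proof* The vector is $H-B\bar x$, where $H$ and $\bar x$ are the following linear combinations of clock signals. In the first phase all coordinates of $H$ rise from $0$ to $a$, and in the last phase they return to $0$. Each instruction occupies three phases in between:

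1. $H_I$ falls to $0$;
2. each coordinate of $\bar x_I$ rises by $\kappa a$, with $\kappa=1$ for ZERO;
3. $H_I$ rises back to $a$.

Put $w=z-H$. Its increments are those of $B(x-\bar x)$. When $H$ rises, $x$ and $w$ are constant by Lemma 2.6. Let $\epsilon=\sum|\zeta|$. The constants in $O(\cdot)$ below are polynomial in the dimension.

Suppose that $w$ has the value prescribed by the program when an instruction begins. Since $w^0\ge0$, all coordinates of $w$ are at least $-O(\epsilon)$. We analyse the motion as long as $z_i>0$ for all $i\notin I$, so that only $x_I$ moves.

For $\mathrm{PUSH}(i,\kappa)$, the one-dimensional formula shows that $x_i-\bar x_i$ changes monotonically by exactly $\zeta_i$.

For $\mathrm{ZERO}(I)$ we have $|w_I|=O(\epsilon)$ initially. In phase 1 the regulator is constant until $H_I=O(\epsilon)$, so it changes by $O(\epsilon)$ by Lemma 2.6. Hence $\Sigma=\sum_{i\in I}z_i$ is $O(\epsilon)$ when phase 2 begins. Let $P$ be the clock signal of that phase, and put $y=x'-\bar x'$. Since $z'=By$ and $x'\cdot z'=0$,

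$$P'\Sigma'=\bar x'\cdot z'=-y\cdot By\le-|y|^2/7 .$$

If $\Sigma>0$, then $x_i'=0$ for some $i\in I$, so $|y|\ge P'$. Also $\Sigma'=0$ almost everywhere on $\{P'=0\}$. Thus $\Sigma'\le-P'/7$ almost everywhere on $\{\Sigma>0\}$. Consequently $z_I$ stays $O(\epsilon)$, and it vanishes at the end of the phase if $c_0$ is small. Since $B_{II}^{-1}$ has spectral norm at most 7, the vector $x-\bar x$ stays within $O(\epsilon)$ of its initial value, and its total change is $\zeta$.

In both cases $z_i=w_i+a\ge a-O(\epsilon)>0$ for $i\notin I$, so the analysis remains valid throughout the instruction. In the last phase $z=w^1+H$ is positive until the final instant, so $x$ does not move. □

The proof also shows that $x-\bar x$ changes during the tick by the sum of the pushes.

A *counter machine* [12] has finitely many states and counters, the counters being initially zero. In a non-halting state it either increments a counter, or branches on whether a counter is zero and decrements it if not. One halting state, different from the initial state, is accepting.

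**Lemma 3.9** *From a counter machine one can compute blocks, rationals $\beta,\varepsilon\in(0,1)$ and a regulator $x_o$, constant on $[2,4]$, with the following property. If the machine accepts after exactly $N$ steps, then $x_o(2)=\beta\varepsilon^{3N+1}$. If it never accepts, then $x_o\equiv0$. Apart from the clock there is one block, and its matrix satisfies $\|B-I\|\le0.001$.*

*Proof* Encode a configuration as $\xi=(\pi,\gamma)\geq 0$, where $\pi$ is the indicator vector of the state and $\gamma$ lists the counters. Let halting states repeat forever. If state $j$ tests counter $i$, then $(\pi_j-\gamma_i)_+$ indicates that the zero branch is taken, and $\pi_j-(\pi_j-\gamma_i)_+$ indicates the other branch. So one step has the form $\xi\mapsto L_2(L_1\xi)_+$ for integer matrices $L_1,L_2$. This map is positively homogeneous.

Use groups of coordinates $X,Y,Z$ and one more coordinate $o$, and define

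$$Bv=\big(v_X-\varepsilon L_2v_Z,\ \ v_Y+\varepsilon v_X,\ \ v_Z+\varepsilon L_1v_Y,\ \ v_o-\varepsilon (v_X)_{\rm acc}\big).$$

Here "acc" is the coordinate of the accepting state, and $\varepsilon$ is so small that $\|B-I\|\le0.001$. Write $w=Bv$, so that pushes are added to $v$. The initial state corresponds to $v=(\beta\xi^0,0,0,0)$, where $\xi^0$ is the initial configuration; then $w\geq0$. The program is

$$\mathrm{ZERO}(Y),\ \mathrm{ZERO}(X),\ \mathrm{PUSH}(i,0)\ (i\in Z),\ \mathrm{ZERO}(Y),\ \mathrm{ZERO}(X),\ \mathrm{ZERO}(Z),\ \mathrm{PUSH}(o,0).$$

Start it from $v=(\xi,0,0,v_o)$, where $\xi$ is a positive multiple of a configuration and $v_o\geq0$. It successively sets

$$v_Y=-\varepsilon\xi,\quad v_X=0,\quad v_Z=\varepsilon^2(L_1\xi)_+,\quad v_Y=0,\quad v_X=\varepsilon^3L_2(L_1\xi)_+,\quad v_Z=0,$$

and replaces $v_o$ by $\max\{v_o,\varepsilon(v_X)_{\rm acc}\}$. The final $w$ is nonnegative.

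Drive the block by a run of order 1 in $[0,2]$. Tick $i\ge0$ has amplitude $8^{-i}$ and starts with $v_X=\beta\varepsilon^{3i}\xi^i$, where the $i$-th configuration satisfies $|\xi^i|\le i+1$. The sum of the norms of the pushes is at most $|v_X|$ times a polynomial in the dimension. So Lemma 3.8 applies to every tick if $\beta$ is small enough. Finally $\bar x_o=0$, so $x_o=v_o$ after each tick. □

The output of the machine may be extremely small. The next lemma makes it visible.

**Lemma 3.10** *For $K\ge1$ one can compute, in time polynomial in $K$, a clock in $[2,4]$, a rational $\eta\in(0,1)$, and a block with coordinates $0,1,2$ and matrix*

$$B=\begin{pmatrix}1&0&\varepsilon\\ \varepsilon&3/5&4/5\\0&-4/5&3/5\end{pmatrix},\qquad\varepsilon=0.001,$$

*with the following property. Let its state at time $2$ be $(y,0,0)$. If $y=0$, then $z_0(4)=0$. If $y\ge\eta\,8^{-\operatorname{Ack}(K)}$, then $z_0(4)\ge\eta\,8^{-K-1}$.*

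*Proof* Use a run of order $K$ and amplitude 1, and the program

$$\mathrm{PUSH}(0,\eta),\quad\big[\mathrm{ZERO}(\{1\}),\ \mathrm{ZERO}(\{2\})\big]\text{ repeated }r\text{ times},\quad\mathrm{PUSH}(0,0),\quad\mathrm{ZERO}(\{1,2\}),$$

with $r$ even.

*One tick.* Start from $(y,0,0)$ with $y\geq0$, and write $w=(y,0,0)+Bv$. The first instruction gives $v_0=-\mu$, where $\mu=\min\{y,\eta a\}$. Each repetition of the bracket replaces $v_2$ by $(20\varepsilon\mu-16v_2)/9$. After $r$ repetitions,

$$w_0=y-(1+\Gamma)\mu,\qquad\Gamma=\tfrac45\varepsilon^2\big((16/9)^r-1\big).$$

The next push has size $\zeta_0=((1+\Gamma)\mu-y)_+\le\Gamma\mu$. The last instruction sets $v_2=-\frac45\varepsilon v_0$. The result is $(y^+,0,0)$, where

$$y^+=y+\varsigma(\zeta_0-\mu),\qquad\varsigma=1-\tfrac45\varepsilon^2 .$$

Hence $y^+\ge y-\mu\geq 0$ and $y^+\ge(1-\varsigma)y+\varsigma\Gamma\mu$. Also $y^+=0$ if $y=0$.

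Choose $r=O(K)$ with $\varsigma\Gamma\ge2^{K+3}$. The norms of the pushes add up to at most $2^{O(K)}\mu\le2^{O(K)}\eta a$. So for a suitable $\eta=2^{-O(K)}$, Lemma 3.8 applies to every tick, however large $y$ is. This settles the case $y=0$. In terms of $Y=y/\eta$, a tick of amplitude $a$ gives

$$Y^+\ge\max\big\{Y-a,\ 2^{K+3}\min\{Y,a\}\big\}. \tag{3.2}$$

*One run.* Put $A_k(-1)=1$ and $c_k=2^K-2^k+1$. We claim that for $0\le k\le K$ and $j\ge-1$, a run of order $k$ and amplitude $a$ takes

$$Y\ge a\,8^{-A_k(j)}\qquad\text{to}\qquad Y\ge c_k\,a\,8^{-j-1}. \tag{3.3}$$

For $k=0$ this follows from (3.2). Consider a run of order $k+1\leq K$, and put $j_i=A_k^{(j+1-i)}(-1)$ for $0\le i\le j+1$. Then

$$A_k(j_0)=A_{k+1}(j),\qquad j_i=A_k(j_{i+1}),\qquad j_{j+1}=-1.$$

If $Y\ge a8^{-i}8^{-A_k(j_i)}$ before subrun $i$, then $Y\ge c_ka8^{-i-1}8^{-j_i}$ after it, by (3.3) for $k$. Since $c_k\ge1$, this is the required bound before subrun $i+1$. After subrun $j+1$ we therefore have $Y\ge c_ka8^{-j-1}$.

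The remaining ticks have total amplitude at most $2^ka8^{-j-1}$, and by (3.2) they reduce $Y$ by at most this amount. As $c_k-2^k=c_{k+1}$, the claim follows. The case $k=j=K$, $a=1$ proves the lemma. □

### 3.3 Realization by a network

**Proposition 3.11** *Let $M$ be admissible, let $b\ge0$ and $c$ be rational with $|b|\le1$ and $|c|\le10^{-5}$, and let $*$ be a coordinate. In polynomial time one can compute an acyclic network with positive rational data, and positive rationals $u,\Theta,L,\chi$, with the following property. If (2.1) with input $b+c\varphi$ has a solution on $[0,4]$ with $x_*\equiv0$, then*

$$\ell_t(\Theta)\le L-\chi z_*(4),\qquad\text{and }\ \ell_t(\Theta)=L\ \text{ if }z_*(4)=0 .$$

*Only the transit times depend on $b$, and each is a $1$-Lipschitz function of $b$.*

*Proof* We prescribe labels $\hat\ell$ and flows as functions of a parameter $\varphi\in[-1,4]$, and convert $\varphi$ to departure time at the end. Primes and rates refer to $\varphi$.

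**Step 1: A change of variables.** Put $k=1000$, $M_1=M-I/k$ and

$$W=(M_1-I)(M_1+I)^{-1}=I-2(M_1+I)^{-1}.$$

The same transform sends $(1)$, $R$ and $S$ to

$$(0),\qquad\frac12\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\frac{I+45\Pi-27\Pi^2}{76},$$

respectively. So the transform $W_0$ of $M_0$ has $\|W_0\|\le73/76$, and $\|(M_0+I)^{-1}\|\le1$. Since $\|M_1-M_0\|\le0.003$, the Neumann series gives $\|W\|\le73/76+0.008<0.97$. Define

$$p=\tfrac12\big((I-M_1)x-c\varphi\big),\qquad\tilde p=p-x,\qquad g=\tfrac12(W-I)c .$$

Direct substitution gives

$$p=W\tilde p+g\varphi,\qquad 2p-(1+1/k)x=b-z . \tag{3.4}$$

By Lemma 2.6, the quantities $|x'|,|p'|,|\tilde p'|,|g|$ are at most $0.001$.

For a signed index $\alpha=(i,\pm)$ write $p_\alpha=\pm p_i$, and likewise for $\tilde p$ and $g$. For $\beta=(i,\epsilon)$ and $\alpha=(j,\epsilon')$ put $\omega_{\beta\alpha}=1.02\,(\epsilon\epsilon'W_{ij})_+$. The row and column sums of $\omega$ are less than 1, and

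$$100\sum_\alpha\omega_{\beta\alpha}\tilde p_\alpha=102\,(p_\beta-g_\beta\varphi). \tag{3.5}$$

**Step 2: The core network.** A *lane* is an arc that will have a queue for all $\varphi>-1$. A lane $e=vw$ always carries flow at rate $\nu_e\hat\ell_w'$, and lanes of capacity zero are omitted. A *link* is an arc of capacity 2 that will never have a queue. For all signed indices and for $1\le l\le100$, introduce the following.

- A *rail* $r_\alpha^0,\dots,r_\alpha^{100}$, whose consecutive nodes are joined by links.
- A *line* $a^l_{\alpha,k},\dots,a^l_{\alpha,1},r_\alpha^l$, whose consecutive nodes are joined by lanes of capacity 1.
- Lanes into $a^l_{\alpha,k}$ from each $r_\beta^{l-1}$, of capacity $\omega_{\beta\alpha}$, and from $s$, of capacity $1-\sum_\beta\omega_{\beta\alpha}$.
- A lane of capacity 2 from $s$ to $r_\beta^0$. For $\beta=(*,+)$ it is split by a node $o$ into two lanes of capacity 2.
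- Lanes to $t$ from each of $r_\beta^0,\dots,r_\beta^{99}$, of capacity $(1-\sum_\alpha\omega_{\beta\alpha})/4$, and from $r_\beta^{100}$, of capacity $(2+102g_\beta)/4$.
- Links, called *chords*, from $a^l_{(i,-),k+1-j}$ to $a^l_{(i,+),j}$, for $1\le j\le k$.
- One *probe* arc from $o$ to $t$, of capacity $1/100$.

This graph is acyclic. Each of its nodes other than $s$ and $t$ is called *inner*. Every inner node has an outgoing lane, and has incoming lanes of total capacity 1 or 2.

**Step 3: The motion for $0\le\varphi\le4$.** Since $x_*=0$, we have $p_*=(b_*-z_*)/2$. The function $3(\varphi-4)+z_*(\varphi)/2$ has slope within $0.001$ of 3, so it has a unique zero $\varphi_c\in(0,4]$. Moreover,

$$4-\varphi_c\ge z_*(4)/8,\qquad\text{and }\varphi_c=4\text{ if }z_*(4)=0 . \tag{3.6}$$

Let $\hat\ell_t'=4$. At inner nodes let $\hat\ell_v(\varphi)=\hat\ell_v(0)+\varphi+\xi_v(\varphi)$, where

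$$\xi=p_\alpha\ \text{ on rail }\alpha,\qquad\xi=\pm\Big(p_i-\frac jkx_i\Big)\ \text{ at }a^l_{(i,\pm),j},\qquad\xi_o=p_*+\frac{(\varphi-\varphi_c)_+}{50}.$$

Each chord of index $i$ carries rate $x_i'/k$. The probe carries rate $0$ before $\varphi_c$ and rate $4/100$ after it.

Flow is conserved at $o$. At $a^l_{(i,\pm),j}$, lane outflow minus lane inflow equals $\pm x_i'/k$, and the chord balances it. The first node of line $\alpha$ has $\xi=\tilde p_\alpha$. Conservation at $r_\beta^0,\dots,r_\beta^{99}$ therefore holds if the rail link leaving $r_\beta^l$ carries rate

$$(2+l)(1+p_\beta')-(l+1)\Big(1+\sum_\alpha\omega_{\beta\alpha}\tilde p_\alpha'\Big)\in\Big(\frac12,\frac32\Big).$$

Conservation at $r_\beta^{100}$ then reads

$$102(1+p_\beta')=100\Big(1+\sum_\alpha\omega_{\beta\alpha}\tilde p_\alpha'\Big)+2+102g_\beta,$$

which is the derivative of (3.5).

**Step 4: Filling the queues during $-1\le\varphi\le0$.** Number the inner nodes and then $t$ as $1,2,\dots$ in a topological order. Give the node $v$ with number $j$ the speed $\hat\ell_v'=d_v:=\varrho^j$, where $\varrho\ge2$ is an integer. Links and the probe carry no flow. Choose $\varrho$ larger than $2/\nu_e$ for every lane $e$ of Step 2. Then, at each inner node $v$, lane outflow exceeds lane inflow by $\mu_vd_v$ for some $\mu_v>0$.

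Add a helper node $h_v$, a lane $sh_v$ of capacity $\mu_v$, an arc $h_vv$ of capacity $\mu_v$, and an arc $h_vt$ of capacity $\mu_v/2$. For $\varphi<0$ the helper has speed $d_v$ and sends its inflow $\mu_vd_v$ to $v$. For $\varphi>0$ it has speed 2 and sends its inflow $2\mu_v$ to $t$. Flow is now conserved at all nodes other than $s,t$ throughout $[-1,4]$.

Let $F(\varphi)$ be the total flow sent up to $\varphi$. If $F_1$ denotes four times the total capacity of the arcs into $t$ other than the probe, then

$$F(\varphi)=F(0)+F_1\varphi+0.04(\varphi-\varphi_c)_+\qquad(0\le\varphi\le4). \tag{3.7}$$

Put $u=2\max\{F(0),F_1+1\}$ and $\hat\ell_s=F/u$, so that $0<\hat\ell_s'\le1/2$.

**Step 5: Transit times and verification.** Define each $\tau_e$ by prescribing $q_e=q_e(\hat\ell)$ at one instant, as in the second column.

| Arc | Prescribed value | Consequence |
|---|---|---|
| lane | $q_e(-1)=0$ | $q_e>0$ for $\varphi>-1$ |
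| rail link | $q_e(0)=0$ | $q_e<0$ before $0$, then $q_e=0$ |
| chord of index $i$ | $q_e(0)=-b_i$ | $q_e<0$ before $0$, then $q_e=-z_i$ |
| $h_vv$ | $q_e(0)=0$ | $q_e=0$ before $0$, then $q_e<0$ |
| $h_vt$ | $q_e(0)=0$ | $q_e<0$ before $0$, then $q_e>0$ |
| probe | $q_e(0)=-12+b_*/2$ | $q_e<0$ before $\varphi_c$, then $q_e>0$ |

Choose the labels at $\varphi=0$, independently of $b$, to increase along a topological order with gaps so large that all $\tau_e$ are positive.

We check the third column. On lanes out of $s$ or into $t$, the function $q_e$ is strictly increasing. On other lanes it increases to at least 2 by time $0$, and then changes by less than $0.1$. The formula for chords follows from (3.4). For $\varphi\ge0$ the probe has

$$q_e=3(\varphi-4)+z_*(\varphi)/2-(\varphi-\varphi_c)_+/50,$$

which is strictly increasing and vanishes at $\varphi_c$. The remaining entries follow by comparing speeds.

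Thus, almost everywhere, each arc $e=vw$ carries a rate in $[0,\nu_e\hat\ell_w']$. The rate is $\nu_e\hat\ell_w'$ when $q_e>0$ and is $0$ when $q_e<0$. For chords, the last statement is the complementarity in Definition 2.5.

These relations are preserved by the bi-Lipschitz change of parameter $\theta=F(\varphi)/u$, after which the flow has value $u$ and $\ell_s(\theta)=\theta$. On $\{q_e=0\}$ we have $\ell_v'=\ell_w'$ almost everywhere. Hence $\rho_e=\ell_w'$ for every arc with $q_e\ge0$, and the thin flow conditions hold.

At all times, each node other than $s$ has an incoming arc with $q_e\ge0$, and each node other than $t$ has such an outgoing arc. So all configurations are valid. At $\varphi=-1$ all $q_e$ are nonpositive, so the labels are the free-flow distances. By Lemma 2.2 we have constructed the equilibrium trajectory.

Finally, put $\Theta=(F(0)+4F_1)/u$ and $L=\hat\ell_t(0)+16$. By (3.7),

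$$\ell_t(\Theta)=L-\frac{0.16\,(4-\varphi_c)}{F_1+0.04}.$$

In view of (3.6), we may take $\chi=1/(50(F_1+1))$. The data were defined from $M,b,c$ alone, and all have polynomial bit length. □

We can now prove the main theorem.

**Theorem 3.12** *Consider the problem of computing, for an instance satisfying Assumption 3.1, a rational number within distance $1$ of the equilibrium arrival time $\ell_t(\Theta)$.*

(i) *The problem can be solved in time $\operatorname{Ack}(g(n))$ for a primitive recursive function $g$.*

(ii) *For every language in ACKERMANN there is a primitive recursive map that sends each word to an acyclic instance and an integer $L$, such that $\ell_t(\Theta)\le L-3$ if the word is in the language, and $\ell_t(\Theta)=L$ otherwise.*

*Thus the problem is Ackermann-complete, and no algorithm solves it in primitive recursive time.*

*Proof* (i) Run Algorithm 3.2 with $\delta=1/A_{2m+3}(N)$, where $N=2^{\mathrm{poly}(n)}$ is as in Theorem 3.6. It takes $2u\Theta/\delta$ steps. By Lemma 2.3, its running time is bounded by an elementary function of $n$ and $1/\delta$.

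(ii) Counter machines simulate Turing machines with elementary slowdown [12]. So from the word we can compute a counter machine that accepts exactly when the word is in the language. If it accepts, it does so within $\operatorname{Ack}(j)$ steps, where $j$ is primitive recursive in the word. Apply Lemma 3.9, and choose $K$, again primitive recursively, such that

$$\beta\varepsilon^{3\operatorname{Ack}(j)+1}\ge8^{-\operatorname{Ack}(K)}.$$

Append the blocks of Lemma 3.10, adding the signal $x_o$ to the input of coordinate $0$. On $[0,2]$ the input of that block is nondecreasing, so its state at time 2 is $(x_o(2),0,0)$. Finally append a scalar block $*$ whose input is the signal $z_0$. Since $z_0\geq 0$, we have $x_*\equiv0$ and $z_*=z_0$. Every solution therefore satisfies $z_*(4)\ge\eta8^{-K-1}$ if the word is in the language, and $z_*(4)=0$ otherwise.

Multiply the regulator and the state of the $i$-th block by $\iota^i$, where $\iota>0$ is a small rational. This preserves the diagonal blocks of the matrix, and multiplies block $(i,i')$ by $\iota^{i-i'}$ for $i>i'$. The block diagonal part is within $0.001$ of a matrix $M_0$ as in Definition 2.5. Hence some $\iota$, of bit length polynomial in that of the system, makes the whole matrix admissible and gives $|b|\le1$ and $|c|\le10^{-5}$. A solution exists by Lemma 2.6.

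Proposition 3.11 now yields a network with $\ell_t(\Theta)=L$ if the word is not in the language, and $\ell_t(\Theta)\le L-\Delta$ if it is, for an explicitly known rational $\Delta>0$. Multiplying $u$ and all capacities by a common factor does not change the labels. Multiplying $\Theta$ and all transit times by a common factor multiplies $\ell_t(\Theta)$ by that factor. We may therefore make all data integral and $\Delta\geq3$. □

**Remark 3.13** Algorithm 3.2 meets the equilibrium conditions up to the tolerance (3.1) in only $2u\Theta/\delta$ steps. The Ackermannian cost lies in passing from a small violation of these conditions to a small distance from the equilibrium. For a fixed number of arcs, Theorem 3.6 gives a primitive recursive algorithm.

## 4 Application

### 4.1 Dynamic user equilibria with departure time choice

We return to problem (1.1) as posed in [13, Sect. 4], for a point-queue network with one origin-destination pair. Let $\mathcal P$ be the set of paths and $Q$ the demand, and put

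$$\Lambda=\Big\{h\in\big(L^2_+[0,\Theta]\big)^{\mathcal P}:\ \sum_{p\in\mathcal P}\int_0^\Theta h_p=Q\Big\}.$$

Let $T_p(\theta)$ be the arrival time along $p$ under $h$. With target time $T^*$ and $0<\beta<1$, take the effective delay

$$\Psi_p(\theta,h)=T_p(\theta)-\theta+\beta\big(T^*-T_p(\theta)\big)_++\big(T_p(\theta)-T^*\big)_+ . \tag{4.1}$$

A vector $h\in\Lambda$ solves (1.1) exactly when almost every user pays the least value of $\Psi_p(\theta,h)$ over all $p$ and $\theta$ [7]. This value is the *equilibrium cost*.

**Theorem 4.1** *For acyclic point-queue networks with one origin-destination pair, rational data and delay (4.1), each of the following tasks is Ackermann-hard:*

(i) *computing the equilibrium cost within $1$;*

(ii) *computing a vector of rational step functions within $L^2$-distance $1$ of the solution set of (1.1).*

*This holds even for instances in which solutions exist and all solutions have the same cost.*

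*Proof* Take an instance from Theorem 3.12(ii), so that $\ell_t(\Theta)=L$ or $\ell_t(\Theta)\le L-\Delta$. Put $\gamma=1/(2+|V|u)$ and $\beta=1-\gamma$. After rescaling time, we may assume $\beta\gamma\Delta\ge2^{m+3}$. We may also assume $L_0:=\ell_t(0)\le L-\Delta$, since otherwise the answer is already known.

Add a new origin, joined to $s$ by an *entrance arc* of capacity $u$ and transit time 1. Set $Q=u\Theta$ and $T^*=\Theta+\sum_e(\tau_e+Q/\nu_e)$, where the sum includes the new arc. No arrival can be late, so

$$\Psi_p(\theta,h)=\gamma T_p(\theta)-\theta+\beta T^* .$$

Let $h$ be a solution and $T=\min_pT_p$. Let $\alpha$ be the first departure time and $F(\theta)$ the mass that has departed by time $\theta$. By continuity, $\gamma T(\theta)-\theta$ attains its minimum on the whole support of $\sum_ph_p$.

Almost every user takes a quickest path. Almost every user also reaches each node of that path at the earliest possible time. Indeed, for a user who is late at a node but on time at $t$, the arrival-time function of the remaining path is constant on an interval. Such intervals produce only countably many arrival times, and these carry no mass because capacities are finite.

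It follows that a queue met at the earliest arrival time for departure $\theta$ contains mass at most $F(\theta)$. Following a free-flow shortest path, we obtain

$$T(\theta)\le\theta+1+L_0+|V|F(\theta),\qquad T(\alpha)=\alpha+1+L_0 .$$

If the entrance queue were empty at some $\theta\in(\alpha,\Theta]$, we would have $F(\theta)\le u(\theta-\alpha)$. The choice of $\gamma$ would then give $\gamma T(\theta)-\theta<\gamma T(\alpha)-\alpha$, a contradiction.

Hence flow enters the original network at the constant rate $u$ for a time $\Theta$, and forms a dynamic equilibrium there. By uniqueness of the labels,

$$T(\theta)=\alpha+1+\ell_t\big(F(\theta)/u\big)\qquad(\alpha\le\theta\le\Theta).$$

After the last departure $T$ is constant, so the cost is strictly decreasing. The last departure therefore occurs at $\Theta$. Equating the costs at $\alpha$ and at $\Theta$ gives

$$\alpha=\Theta-\gamma\big(\ell_t(\Theta)-L_0\big),\qquad\text{equilibrium cost}=\beta T^*+\gamma(1+L_0)-\beta\alpha . \tag{4.2}$$

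For existence, define $\alpha$ by (4.2); it is positive because $\gamma\ell_t'\le\gamma u<1$. Let the user with departure time $\vartheta$ in the constant-inflow equilibrium keep the same route and leave the new origin at time $\alpha+\gamma(\ell_t(\vartheta)-L_0)$. The total departure rate is $u/(\gamma\ell_t')$. It exceeds $u$, and it is bounded because $\ell_t'$ takes finitely many positive values. So this user reaches $s$ at time $\alpha+1+\vartheta$. The least cost is the same for all departure times in $[\alpha,\Theta]$ and is larger before $\alpha$. We have thus obtained a solution.

By (4.2), the equilibrium costs in the two cases differ by at least $\beta\gamma\Delta>2$. This proves (i).

For (ii), put $\alpha_0=\Theta-\gamma(L-L_0)$ and $J=[\alpha_0,\alpha_0+\gamma\Delta]$. If $\ell_t(\Theta)=L$, every solution sends mass at least $u|J|\ge|J|$ during $J$, since the entrance queue is nonempty. In the other case no solution sends any mass during $J$. An error of 1 in norm changes this mass by at most $\sqrt{|\mathcal P|\,|J|}$. As $|\mathcal P|\le2^m$ and $|J|\ge2^{m+3}$, this is less than $|J|/2$. So the approximation distinguishes the two cases. □

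In particular, suppose that an algorithm converges strongly to a solution of (1.1) on all these networks. Then the time it needs to get, and stay, within distance 1 of the solution set is not bounded by any primitive recursive function of the input length.

## 5 An example

The same construction shows how ill-conditioned an equilibrium can be, independently of any model of computation.

**Example 5.1** *For every sufficiently large $K$ there is an acyclic instance satisfying Assumption 3.1, of bit length polynomial in $K$, in which changing each transit time by at most $2^{-\operatorname{Ack}(K)}$ can decrease $\ell_t(\Theta)$ by at least $1$.*

To see this, omit the counter machine from the proof of Theorem 3.12(ii), and replace $x_o$ by a constant $y$. For $y=0$ we obtain an instance of polynomial bit length with $\ell_t(\Theta)=L$. For $y=\eta\,8^{-\operatorname{Ack}(K)}$, with the same scaling factors, Lemma 3.10 and Proposition 3.11 give $\ell_t(\Theta)\le L-3$. Only $b$ has changed in the Skorokhod problem. So the two networks differ only in their transit times, each by at most $2^{\mathrm{poly}(K)}8^{-\operatorname{Ack}(K)}\le2^{-\operatorname{Ack}(K)}$.

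Consequently, the continuous dependence of equilibria on transit times proved in [14] has no modulus that is primitive recursive in the size of the instance.
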